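# User-Centered Agentic Recommendation: A Short Proof of the Welfare Guarantee under Bounded Gap Amplitude

Claude

*Autonomous unpublished manuscript*

## Abstract

Zheng et al. (2026) study a user agent that makes logit choices among competing platforms and corrects each report by an exponential average of previously verified overstatements. Their main theorem assumes values in $[0,1]$, exact feedback on consumed items, and overstatements that vary by at most $\delta$ for each user–platform pair. It places expected average utility within $n\Psi/T+\delta/(2\nu)$ of the utility under accurate scores. Here $n$ is the number of platforms, $T$ the horizon, $\nu$ the choice temperature, and $\Psi$ the cost of verifying one platform. We give a shorter proof with the same assumptions and constants. In the analysis, we refund part of the user's shortfall at each consumption. The refunds total at most $n\Psi$, and one comparison of odds bounds the remaining loss. This comparison replaces both softmax perturbation lemmas of the original proof, together with the error decomposition that links them.

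## 1. Introduction

A personal agent that queries several platforms can reach resources that no single catalog contains. It must choose among them using descriptions that the platforms have reason to inflate, and it can check only the description of the item consumed.

Zheng et al. (2026) show that a simple credibility record limits the resulting loss. If each platform's overstatement to each user stays in a range of width $\delta$, the expected average distortion under logit choice is at most a verification cost $n\Psi/T$ plus a persistent cost $\delta/(2\nu)$. Their proof obtains these costs by different methods. It splits each score error in two, introduces an intermediate choice distribution, and applies a mixture argument on one side of that distribution and a covariance argument on the other. We ask: *Can one direct comparison of actual and calibrated choice give the whole bound, with the same constants?*

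We show that it can. The idea is to adjust the payoff used in the analysis while leaving both choice distributions alone. A platform that has rarely been consumed may have too high a score, which multiplies its logit weight by an excess factor. We divide the user's shortfall on that platform by the same factor and call the difference a *refund*. When expected payoff is written as odds, the logit normalizer cancels, and the refund cancels the excess factor. The remaining sums can be compared term by term.

The theorem belongs to Zheng et al., and our contribution is the argument. Appendix A.2 contains the complete proof, which uses no prior result beyond the logit choice formula.

## 2. Related Work

**Agentic recommendation and credibility assessment.** Hong et al. (2026) examine platform competition and personal reputation records experimentally. Zheng et al. (2026) introduce the model used here and prove the welfare guarantee as their Theorem 4.3. Theirs is the only earlier proof we know. We retain two of its observations and reprove them: score error in excess of $\delta$ decays geometrically with consumption, and a charge attached to consumption can be summed one platform at a time. We replace the step that converts score errors into welfare, namely their Lemmas B.2 and B.3 and the decomposition joining them.

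**Perturbations of logit choice.** Bounding a ratio of exponential sums term by term is familiar from the privacy proof for the exponential mechanism (McSherry and Talwar, 2007). Ratios of odds also underlie Hilbert's projective metric $\mathcal H$, for which total variation distance is at most $\tanh(\mathcal H/4)$ (Reeb et al., 2011; Cohen and Fausti, 2023). Without refunds, our odds comparison is an elementary argument of this kind. Such bounds depend on the largest score error, which stays large as long as an exaggerating platform remains unconsumed. The refund removes that dependence.

**Optimistic payoffs.** Moving the payoff of a poorly explored action toward the maximum is a standard device in reinforcement learning. Examples are R-max (Brafman and Tennenholtz, 2002) and the optimistically augmented model of Moulin et al. (2025). Our refund is of this type. It appears only in the proof, and its size is chosen to cancel a factor in the logit weight.

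## 3. A Model of Platform Credibility Assessment

We recall the parts of the model of Zheng et al. (2026) that the theorem involves. There are $m$ users, $n$ platforms, and $T$ rounds.

**Values and reports.** In round $t$, platform $i$ offers user $j$ an item of random value $r_{ji,t}\in[0,1]$. It chooses an intensity $\lambda_{i,t}\in[0,1]$, possibly adaptively, and reports

$$
A_{ji,t}=r_{ji,t}+d_{ji,t},\qquad d_{ji,t}=\lambda_{i,t}(1-r_{ji,t})\in[0,1].
$$

We call $d_{ji,t}$ the *gap*. The process that generates the items and the objectives of the platforms play no part in the proof.

**Credibility records.** Fix $\eta\in(0,1]$, and let $I_{j,t}$ be the platform that user $j$ consumes in round $t$. The user's records follow

$$
\omega_{ji,1}=0,\qquad
\omega_{ji,t+1}=
\begin{cases}
(1-\eta)\,\omega_{ji,t}+\eta\, d_{ji,t}, & i=I_{j,t},\\
\omega_{ji,t}, & i\ne I_{j,t}.
\end{cases}
\tag{1}
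$$

**Choice.** Platform $i$ receives the score $S_{ji,t}=A_{ji,t}-\omega_{ji,t}$. The pre-choice state $\mathcal F_t$ consists of the history and all current values, reports, and records. The *actual* choice $I_{j,t}$ maximizes $S_{ji,t}+\varepsilon_{ji,t}$ over $i$. The shocks are i.i.d. $\mathrm{Gumbel}(0,\nu)$, with $\nu>0$, and are independent of $\mathcal F_t$. The *calibrated* choice $I^0_{j,t}$ uses $r_{ji,t}$ in place of $S_{ji,t}$. These rules give the logit probabilities (McFadden, 1974; see Appendix A.1)

$$
\Pr(I_{j,t}=i\mid\mathcal F_t)\propto e^{S_{ji,t}/\nu},\qquad
\Pr(I^0_{j,t}=i\mid\mathcal F_t)\propto e^{r_{ji,t}/\nu}.
\tag{2}
$$

**Definition 3.1 (Average utilities).** With $\iota_j$ denoting user $j$'s original platform, put

$$
U_T(n)=\frac1{mT}\sum_{j,t}\mathbb E[r_{jI_{j,t},t}],\qquad
U_T^0(n)=\frac1{mT}\sum_{j,t}\mathbb E[r_{jI^0_{j,t},t}],\qquad
B_T=\frac1{mT}\sum_{j,t}\mathbb E[r_{j\iota_j,t}].
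$$

The calibrated gain is $\mathsf{Gain}_T(n)=U_T^0(n)-B_T$.

## 4. Welfare Analysis

### 4.1 The guarantee under bounded gap amplitude

The guarantee requires one condition on the reports.

**Assumption 4.1 (Bounded gap amplitude).** For a constant $\delta\in[0,1]$, almost surely $|d_{ji,s}-d_{ji,t}|\le\delta$ for every user $j$, platform $i$, and pair of rounds $s,t\le T$.

With the convention $0^0=1$, define

$$
\Psi(\nu,\eta)=\sum_{k=0}^{\infty}\left(1-e^{-(1-\eta)^k/\nu}\right).
$$

Since $1-e^{-y}\le y$, this sum is at most $1/(\nu\eta)$.

**Theorem 4.2 (Zheng et al., 2026, Theorem 4.3).** *In the model of Section 3, Assumption 4.1 implies*

$$
\boxed{\;|U_T^0(n)-U_T(n)|\le\min\left\{1,\ \frac{n\Psi(\nu,\eta)}{T}+\frac{\delta}{2\nu}\right\}.\;}
\tag{3}
$$

*Consequently,*

$$
U_T(n)-B_T\ge\mathsf{Gain}_T(n)-\min\left\{1,\ \frac{n\Psi(\nu,\eta)}{T}+\frac{\delta}{2\nu}\right\}.
\tag{4}
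$$

**Why one comparison suffices.** After $k$ consumptions, a platform's score lies between $r-\delta$ and $r+\delta+x$, where $x=(1-\eta)^k$. The odds of expected utility are $\sum_i r_ie^{S_i/\nu}\big/\sum_i(1-r_i)e^{S_i/\nu}$. For a lower bound, the excess $x$ is harmless in the numerator. In the denominator it cancels once a refund reduces the shortfall $1-r$ to $e^{-x/\nu}(1-r)$. The refunded odds are therefore at least $e^{-2\delta/\nu}$ times the calibrated odds. Log-odds has slope at least $4$, which gives the term $\delta/(2\nu)$, and summing the refunds gives the term $n\Psi/T$ (Appendix A.2).

**What the argument removes.** The original proof writes each score error $z$ as $\min\{z,\delta\}+(z-\delta)_+$ and forms a third softmax distribution from the truncated errors. One lemma expresses actual choice as a mixture containing that distribution. A second differentiates along a path of softmax distributions and bounds the resulting covariance by Cauchy–Schwarz and a variance inequality. The triangle inequality then joins the two estimates. The odds comparison (7) and the one-variable integral (8) take the place of all these steps.

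### 4.2 A smaller persistent cost

Solving the odds inequality exactly gives a slightly better bound (Appendix A.3).

**Corollary 4.3 (Refined persistent cost).** *Under the hypotheses of Theorem 4.2, bounds (3) and (4) hold with $\theta=\tanh(\delta/(2\nu))$ in place of $\delta/(2\nu)$. In particular, if $\mathsf{Gain}_T(n)\ge G>\theta$ and $T\ge n\Psi(\nu,\eta)/(G-\theta)$, then $U_T(n)\ge B_T$.*

The constant $\theta$ is the one in the Hilbert-metric inequality cited in Section 2. Substituting that inequality into the original proof would give the same refinement.

## 5. Discussion and Conclusion

Under bounded gap amplitude, a total refund of at most $n\Psi$ brings a user's expected payoff in every round up to at least the calibrated payoff minus $\delta/(2\nu)$. Applying this statement to values and to shortfalls proves the welfare guarantee of Zheng et al. in both directions.

The scope of the theorem is unchanged. It concerns expected average utility under logit choice, exact consumption feedback, and records that start at zero. It does not assert that strategic platforms will keep $\delta$ small.

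## Appendix A. Proofs of the Welfare Results

### A.1 The logit formula

For completeness, we recall the standard derivation of (2). Given $\mathcal F_t$, the variables $e^{-(S_i+\varepsilon_i)/\nu}$ are independent exponentials with rates $w_i=e^{S_i/\nu}$. The chosen platform is the one with the smallest variable, and this is $i$ with probability $w_i/\sum_k w_k$. The same holds with $r_i$ in place of $S_i$.

### A.2 Proof of Theorem 4.2

*Proof.* Fix a user and omit the index $j$. Put $x_{i,t}=(1-\eta)^k$, where $k$ is the number of times platform $i$ was consumed before round $t$.

**Scores.** By (1), $\omega_{i,t}$ is a convex combination of earlier gaps $d_{i,s}$ and the initial value $0$, which has weight $x_{i,t}$. Hence $S_{i,t}-r_{i,t}=d_{i,t}-\omega_{i,t}$ is the same combination of the differences $d_{i,t}-d_{i,s}\in[-\delta,\delta]$ and of $d_{i,t}\in[0,1]$. Almost surely, then,

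$$
r_{i,t}-\delta\le S_{i,t}\le r_{i,t}+\delta+x_{i,t}.
\tag{5}
$$

**Refunds.** Let the payoff array $f$ be either $r$ or $1-r$. Define the refunded payoff $g$ by

$$
1-g_{i,t}=e^{-x_{i,t}/\nu}(1-f_{i,t}).
$$

Then $0\le f_{i,t}\le g_{i,t}\le1$ and $g_{i,t}-f_{i,t}\le1-e^{-x_{i,t}/\nu}$. Over successive consumptions of any one platform, $x_{i,t}$ takes the values $1,\,1-\eta,\,(1-\eta)^2,\dots$. So on every trajectory,

$$
\sum_{t=1}^T\bigl(g_{I_t,t}-f_{I_t,t}\bigr)\le n\Psi(\nu,\eta).
\tag{6}
$$

**Odds.** Fix a round and omit its index. The state $\mathcal F$ determines $r,S,x,f,g$. Put $a=\mathbb E[g_I\mid\mathcal F]$ and $b=\mathbb E[f_{I^0}\mid\mathcal F]$. We claim that $b\le a+\delta/(2\nu)$, and we may assume $a<b$. All choice probabilities are positive, so $a=0$ would force $b=0$, and $b=1$ would force $a=1$. Thus $0<a<b<1$. By (2), the definition of $g$, and (5),

$$
\frac a{1-a}
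=\frac{\sum_i g_i\,e^{S_i/\nu}}{\sum_i(1-f_i)\,e^{(S_i-x_i)/\nu}}
\ \ge\
\frac{\sum_i f_i\,e^{(r_i-\delta)/\nu}}{\sum_i(1-f_i)\,e^{(r_i+\delta)/\nu}}
=e^{-2\delta/\nu}\,\frac b{1-b}.
\tag{7}
$$

Since $y(1-y)\le1/4$, the claim follows from

$$
4(b-a)\le\int_a^b\frac{dy}{y(1-y)}=\log\frac b{1-b}-\log\frac a{1-a}\le\frac{2\delta}{\nu}.
\tag{8}
$$

Take expectations in the claim, average over rounds, and use (6):

$$
\frac1T\sum_{t=1}^T\mathbb E\bigl[f_{I^0_t,t}-f_{I_t,t}\bigr]\le\frac{n\Psi(\nu,\eta)}T+\frac{\delta}{2\nu}.
$$

Averaged over users, the left side equals $U_T^0(n)-U_T(n)$ when $f=r$, and its negative when $f=1-r$. Both utilities lie in $[0,1]$, so (3) holds. The definition of $\mathsf{Gain}_T(n)$ then gives (4). ∎

### A.3 Proof of Corollary 4.3

*Proof.* Only step (8) changes. Put $D=b-a\in(0,1)$ and $K=e^{2\delta/\nu}$. By (7) and the arithmetic–geometric mean inequality,

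$$
4D=4b(1-a)-4a(1-b)\le4(K-1)\,a(1-b)\le(K-1)(1-D)^2.
$$

Adding $(1-D)^2$ gives $(1+D)^2\le K(1-D)^2$. Hence $D\le(\sqrt K-1)/(\sqrt K+1)=\theta$, and (3) and (4) follow with $\theta$ in place of $\delta/(2\nu)$. Under the stated conditions on $G$ and $T$, we obtain $U_T(n)-B_T\ge G-\theta-n\Psi(\nu,\eta)/T\ge0$. ∎
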